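\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\HH}{\mathcal H}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\pG}{\mathbf G}
\newcommand{\pg}{\mathbf g}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\risk}{\E\|\hat G_n-G_0\|_{L^2(\gamma)}^2}
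\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Minimax Asymptotics for Learning Holomorphic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk of estimating a holomorphic operator between Hilbert spaces from $n$ noisy input-output pairs, to second order on the logarithmic scale. The inputs lie in a cube with side lengths proportional to $j^{-r}$, $r>1/2$. The operator is bounded on a complex neighbourhood of this cube, in an output norm of smoothness $t$. For white noise and $t\ge r-1/2$, the squared $L^2$-risk equals
\[
n^{-\frac{2r-1}{2r}}\exp\Big((c+o(1))(\log n)^{\frac{2r}{4r-1}}\Big).
\]
We compute $c$ for the least favourable design and for product designs such as the uniform one, and show that least squares over sparse ReLU FrameNets attains it. For $0<t<r-1/2$ the risk has the exact order $n^{-2t/(2t+1)}$. For Hilbert space valued sub-Gaussian noise, the first formula holds for all $t\ge0$. These results improve the convergence theorem of Reinhardt, Wang and Zech: they raise its exponent for general designs, extend it from $r>1$ to $r>1/2$, and replace its arbitrarily small algebraic loss by a factor with a matching lower bound. As an application we obtain a faster rate for their Darcy flow example.
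\end{abstract}

\tableofcontents

\section{Introduction}
Operator learning seeks to recover a map $G_0:\X\to\Y$ between function spaces, for instance the map from the coefficient of a partial differential equation to its solution. In the statistical form of the problem, $\X$ and $\Y$ are separable Hilbert spaces and one observes
\begin{equation}\label{eq:data}
Y_i=G_0(X_i)+\sigma\eps_i,\qquad X_i\overset{\rm iid}{\sim}\gamma,\qquad i=1,\dots,n.
\end{equation}
In infinite dimensions, finite smoothness of $G_0$ does not in general give rates that are algebraic in $n$. Holomorphy does.

Suppose that the $j$-th coefficient of the input is bounded by $Rj^{-r}$ with $r>1$. Suppose also that $G_0$ is holomorphic on a complex neighbourhood of this cube, and bounded there in an output norm of smoothness $t>0$. Reinhardt, Wang and Zech \cite[Theorem 3.15]{RWZ} proved that empirical risk minimizers (ERMs) over a class of neural operators, the sparse ReLU FrameNets, then satisfy
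\begin{equation}\label{eq:old}
\risk\lesssim n^{-\frac{\kappa}{\kappa+1}+\tau},\qquad
\kappa=\begin{cases}2\min\{r-\frac12,t\}&\text{for the uniform design},\\
2\min\{r-1,t\}&\text{for a general design},\end{cases}
\end{equation}
for every $\tau>0$. This bound does not tell us whether general designs are really harder. It also does not cover $1/2<r\le1$, where the cube is still compact, and it leaves open what the factor $n^\tau$ conceals.

\subsection{Outline and Contributions}
We settle these three points. The following statement summarizes Theorems \ref{th:cube} and \ref{th:erm}.

\begin{theorem}[Informal]\label{th:intro}
Let $r>1/2$ and $t\ge r-1/2$. Let $G_0$ range over the operators that are holomorphic and bounded by one on the complex $\varrho$-neighbourhood of the cube, and let $\gamma$ range over all probability measures on the cube. Then
\[
\inf_{\hat G_n}\sup_{\gamma,G_0}\risk
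=n^{-\frac{2r-1}{2r}}\exp\Big((c+o(1))(\log n)^{\frac{2r}{4r-1}}\Big),
\]
where
\[
c=\frac{4r-1}{2r}\Big(\frac{R^2}{(2r)^{2r}\varrho^2}\Big)^{\frac1{4r-1}}.
\]
If $\gamma$ is fixed to be uniform, the same holds with $R^2/3$ in place of $R^2$. In both cases the asymptotics are attained by ERMs over sparse ReLU FrameNets.
\end{theorem}

Thus no design is harder than the uniform one at the level of exponents. The difference between the uniform and the least favourable design appears in the constant $c$. The factor $n^\tau$ in \eqref{eq:old} can be reduced, but no estimator can replace it by a power of $\log n$ uniformly over the class.

Section \ref{sec:regression} states the minimax results. They include the remaining range $t<r-1/2$, in which white noise and $\Y$-valued noise lead to different exponents, and inputs from Sobolev ellipsoids. The lower bounds use random polynomials whose degree grows with $n$.

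Section \ref{sec:framenet} develops the upper bounds. Its starting point is an integral formula for the error of a damped Taylor sum. The formula controls the whole remainder at once and so avoids the loss from estimating the coefficients separately. Section \ref{sec:applications} applies the results to the general frames of \cite{RWZ} and to the Darcy problem on the $d$-dimensional torus. For conductivities of Sobolev smoothness $\mathfrak s>3d/2+1$, the exponent $\frac{2\mathfrak s+2-3d}{2\mathfrak s+2-d}$ of \cite[Theorem 1.1]{RWZ} increases to $\frac{\mathfrak s+1}{\mathfrak s+1+d}$, and we obtain algebraic rates for all $\mathfrak s>d/2$. Most proofs are in the appendices.

\subsection{Existing Results}
\paragraph*{Approximation of Holomorphic Operators}
FrameNets were introduced by Herrmann, Schwab and Zech \cite{HSZ}. Their approximation rates, $\min\{r-1,t\}$ in the supremum norm and $\min\{r-1/2,t\}$ in mean square, underlie \eqref{eq:old}. Cohen and DeVore \cite{CD} bounded the Kolmogorov widths of the image of a compact set under a holomorphic map, with a loss of one in the exponent. Li and Zhang \cite{LZ} recently removed that loss. They study the image of a single map, whereas we need one linear space that approximates a class of maps. Still, our gain from $r-1$ to $r-1/2$ is of a similar nature.

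\paragraph*{Statistical Theory}
Adcock, Dexter and Moraga \cite{ADM} studied optimal recovery of holomorphic functions of infinitely many variables from exact data. For noisy data, the optimality of \eqref{eq:old} was raised as a question in \cite{BFN}. The closest work to ours is by Hoang, Wang and Zech \cite{HWZ}. For the uniform design, white noise and $r>1$, they show that \eqref{eq:old} is minimax up to factors $n^{\pm\tau}$. Their class is larger than that of \cite{RWZ}, since it requires boundedness only on an $\ell^1$-neighbourhood of the cube, and its affine members already give the lower bound. They leave the class of \cite{RWZ} as an open question \cite[Remark 2.3]{HWZ}. That is the class treated here.

\paragraph*{Classical Tools}
Our damping factors are those of Babenko's method for bounded analytic functions on the disc \cite{Bab}; see \cite{Far} for the ball in $\IC^m$. We combine them with Bohr's passage from power series to Dirichlet series \cite{DGMS}, and with localization by compactness as in \cite{CD}. We count monomials by Rankin's trick. This count is related to that of multiplicative partitions \cite{Opp}. The lower bounds use an estimate of Kahane--Salem--Zygmund type \cite{Kah,Boas} and Fano's method \cite{Tsy}. For $\Y$-valued noise we use the estimator of Forster and Warmuth \cite{FW}. Rates that do not depend on the output dimension are familiar from vector-valued kernel regression \cite{CDV}. From \cite{RWZ} we take the oracle inequality for ERMs and two estimates for networks, which go back to \cite{SH,Yar}.

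\subsection{Notation}
We write $\ell^2=\ell^2(\N;\R)$, with unit vectors $e_k$ and complexification $\ell^2_\IC$. For $s\ge0$ we set
\[
\|x\|_s^2=\sum_{j\ge1}j^{2s}|x_j|^2,\qquad \|x\|=\|x\|_0.
\]
The set of finitely supported multi-indices is $\F$. For $\nu\in\F$ let $|\nu|=\sum_j\nu_j$ and $x^\nu=\prod_jx_j^{\nu_j}$. We use $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$, and in proofs we abbreviate $L=\log n$. Constants in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on the fixed parameters of the model, but not on $n$ or on the member of the operator class.

\section{Minimax Regression in Hilbert Spaces}\label{sec:regression}
\subsection{Problem Formulation}
In this section we identify $\X$ and $\Y$ with $\ell^2$ through orthonormal bases. The data follow \eqref{eq:data} with fixed $\sigma>0$. The $\eps_i$ are i.i.d.\ and independent of the design. We use the two noise models of \cite{RWZ}.

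\paragraph*{White Noise Model}
Each $\eps_i$ is an isonormal Gaussian process on $\Y$. Its coordinates are independent standard normal variables.

\paragraph*{Sub-Gaussian Noise Model}
Each $\eps_i$ is a centered $\Y$-valued variable with $\mathbb P(\|\eps_i\|\ge u)\le2e^{-u^2/2}$ for all $u\ge0$.

\medskip
In either model, an ERM over a class $\pG$ is a measurable choice of a minimizer of
\[
G\mapsto\sum_{i=1}^n\big(\|G(X_i)\|^2-2\langle G(X_i),Y_i\rangle\big),\qquad G\in\pG.
\]

\begin{definition}
For compact $K\subset\ell^2$ and $\varrho>0$, let $O_\varrho(K)=\{z\in\ell^2_\IC:\dist(z,K)<\varrho\}$. For $t\ge0$, the class $\HH_t(K,\varrho)$ consists of all holomorphic $G:O_\varrho(K)\to\ell^2_\IC$ such that $G(K)\subset\ell^2$ and $\|G(z)\|_t\le1$ for all $z\in O_\varrho(K)$.
\end{definition}

Any other bound than $1$ can be absorbed into $\sigma$. Our input sets are the cubes and ellipsoids
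\[
C_R^r=\{x\in\ell^2:|x_j|\le Rj^{-r}\ \forall j\}\quad(r>\tfrac12),\qquad
E_R^r=\{x\in\ell^2:\|x\|_r\le R\}\quad(r>0).
\]
We study the minimax risks for a known and for an unknown design,
\[
\M_n(K,\gamma)=\inf_{\hat G_n}\sup_{G_0}\risk,\qquad
\M_n(K)=\inf_{\hat G_n}\sup_{\gamma,G_0}\risk .
\]
Here $G_0$ ranges over $\HH_t(K,\varrho)$ and $\gamma$ over the probability measures on $K$. In the sub-Gaussian model the suprema also range over the admissible noise laws. Clearly $\M_n(K,\gamma)\le\M_n(K)$.

\begin{definition}
A probability measure on $C_R^r$ is a \emph{product design with variance parameter} $v>0$ if its coordinates are independent and centered, and $j^{2r}\E x_j^2\to v$.
\end{definition}

The uniform measure has $v=R^2/3$. Independent symmetric signs $x_j=\pm Rj^{-r}$ give $v=R^2$.

\subsection{Main Results}
For $r>1/2$ and $A>0$ set
\begin{equation}\label{eq:Phi}
p=\frac1{2r},\qquad
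\Phi_n(A)=n^{-(1-p)}\exp\Big((2-p)\big(pA^p\log n\big)^{\frac1{2-p}}\Big).
\end{equation}
The exponent $\frac1{2-p}=\frac{2r}{4r-1}$ lies in $(\frac12,1)$. For $A'<A$, the ratio $\Phi_n(A)/\Phi_n(A')$ grows faster than any factor $\exp(o((\log n)^{1/(2-p)}))$. In particular, it grows faster than any power of $\log n$.

The three theorems below are proved in Appendix \ref{app:two}. The first is our main result.

\begin{theorem}[Minimax Risk on Cubes]\label{th:cube}
Let $r>1/2$ and $R,\varrho>0$. Assume either white noise and $t\ge r-1/2$, or sub-Gaussian noise and $t\ge0$. Then, as $n\to\infty$,
\[
\M_n(C_R^r)=\Phi_n\Big(\frac{R^2}{\varrho^2}+o(1)\Big).
\]
Moreover, every product design $\gamma$ with variance parameter $v$ satisfies
\[
\M_n(C_R^r,\gamma)=\Phi_n\Big(\frac{v}{\varrho^2}+o(1)\Big).
\]
\end{theorem}

On an ellipsoid the correction to the algebraic rate is smaller.

\begin{theorem}[Minimax Risk on Ellipsoids]\label{th:ellipsoid}
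Let $r,R,\varrho>0$. Assume either white noise and $t\ge r$, or sub-Gaussian noise and $t\ge0$. There is $C>0$ such that, for all large $n$,
\[
n^{-\frac{2r}{2r+1}}e^{-C\sqrt{\log n}}\le\M_n(E_R^r)\le n^{-\frac{2r}{2r+1}}e^{C\sqrt{\log n}}.
\]
\end{theorem}

When the output smoothness limits the rate, there is no correction at all.

\begin{theorem}[Rough Outputs]\label{th:rough}
Assume white noise. Let $K=C_R^r$ and $0<t<r-1/2$, or let $K=E_R^r$ and $0<t<r$. Then every probability measure $\gamma$ on $K$ satisfies
\[
\M_n(K,\gamma)\simeq\M_n(K)\simeq n^{-\frac{2t}{2t+1}}.
\]
\end{theorem}

\begin{remark}
The bound \eqref{eq:old} is the same in both noise models. For $t<r-1/2$, Theorems \ref{th:cube} and \ref{th:rough} show that the minimax exponents differ. Under sub-Gaussian noise, \eqref{eq:old} then misses the minimax rate by a power of $n$, even for the uniform design.
\end{remark}

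\begin{remark}
Every bounded open set $O\subset\ell^2_\IC$ that contains $C_R^r$ lies between two of the sets $O_\varrho(C_R^r)$. In the regime of Theorem \ref{th:cube}, the minimax risk for operators bounded on $O$ therefore lies between $\Phi_n(A_1)$ and $\Phi_n(A_2)$ for some $A_1,A_2>0$ and all large $n$.
\end{remark}

\section{Optimal Learning with FrameNet}\label{sec:framenet}
We first construct linear approximation spaces. We then emulate their elements by networks and bound the risk of the ERM. Proofs that are not given here are in Appendix \ref{app:three}.

\subsection{Approximation Theory}
\begin{lemma}[Damped Taylor Sums]\label{lem:damped}
Let $t\ge0$ and $T>1$, and let $w_j>1$ with $w_j\to\infty$. Let $f:\{z\in\ell^2_\IC:\|z\|<\varrho\}\to\ell^2_\IC$ be holomorphic with $\|f(z)\|_t\le1$. Denote by $f_{k,\nu}$ the Taylor coefficients at $0$ of its $k$-th component, and set
\[
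P_Tf(x)=\sum_{(k,\nu):\,k^tw^\nu<T}\Big(1-\Big(\frac{k^tw^\nu}{T}\Big)^2\Big)f_{k,\nu}\,x^\nu e_k.
\]
Then $\|f(x)-P_Tf(x)\|\le1/T$ whenever $\sum_jw_j^2|x_j|^2<\varrho^2$.
\end{lemma}

We apply the lemma with three parameters $s,b,h>0$ and
\begin{equation}\label{eq:sets}
\begin{gathered}
w_j=(1+j/b)^s,\qquad T=e^{sh},\\
\Gamma=\{\nu\in\F:w^\nu<T\},\qquad
\Lambda=\{(k,\nu)\in\N\times\F:k^tw^\nu<T\}.
\end{gathered}
\end{equation}

\begin{lemma}[Number of Terms]\label{lem:count}
We have $|\Gamma|\le\exp((\sqrt h+\sqrt b)^2)$. If $t\ge s$, the same bound holds for $|\Lambda|$. If $0<t<s$, then $|\Lambda|\le e^{bs/(s-t)}T^{1/t}$.
\end{lemma}

To pass from a ball to a neighbourhood of a compact set, we localize in finitely many coordinates. The number of pieces does not depend on $s$, $b$ or $h$.

\begin{theorem}[Uniform Approximation]\label{th:approx}
Let $K\subset\ell^2$ be compact, $\varrho,\bar s>0$ and $\lambda\in(0,1)$. There are an integer $J\ge2$, a number $\delta_0>0$ and a finite set $\cC\subset\delta_0\mathbb Z^J\subset\ell^2$ with the following property. Put
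\[
\chi_c(x)=\prod_{j\le J}\Big(1-\frac{|x_j-c_j|}{\delta_0}\Big)_+ .
\]
For all $t\ge0$, $0<s\le\bar s$, $b\ge J$, $h>0$ and $G_0\in\HH_t(K,\varrho)$, there is a map
\begin{equation}\label{eq:Gstar}
G^*(x)=\sum_{c\in\cC}\chi_c(x)\sum_{(k,\nu)\in\Lambda}a_{c,k,\nu}(x-c)^\nu e_k
\end{equation}
with real coefficients such that $\|G_0(x)-G^*(x)\|\le e^{-sh}$ on
\begin{equation}\label{eq:Kstar}
K^*=\{x\in K:\|x\|_s\le\lambda\varrho b^s\}.
\end{equation}
Every term satisfies $|\nu|\le2bh$ and $|a_{c,k,\nu}|\le(2\sqrt{2bh}/\varrho)^{|\nu|}$.
\end{theorem}

The cube $C_R^r$ is bounded in $\|\cdot\|_s$ for every $s<r-1/2$. Hence every rate below $\min\{r-1/2,t\}$ already holds in the supremum norm.

\subsection{The FrameNet Class}
Fix bounded linear maps $\cE:\X\to\ell^2$ and $\cD:\ell^2\to\Y$, the encoder and the decoder. Fix also $B\ge1$ and a bounded positive sequence $(\vartheta_j)$, and put $Sx=(x_j/\vartheta_j)_j$. Let $\pg_n(N)$ be the set of ReLU networks that have
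\begin{itemize}
\item at most $\lceil\log^8n\rceil$ hidden layers, and at most $N$ neurons in each layer, including the input and output layers;
\item at most $N$ nonzero weights and biases, all of modulus at most $2$;
\item output of Euclidean norm at most $3B$ whenever all inputs lie in $[-1,1]$.
\end{itemize}
A network acts on sequences by reading their leading coordinates and padding its output with zeros. Define
\[
\pG_n(N)=\{\cD\circ g\circ S\circ\cE:g\in\pg_n(N)\}.
\]
For frame encoders and decoders, this is the class $\pG_{\rm FN}(\sigma_1,\lceil\log^8n\rceil,N,N,2,3B)$ of \cite{RWZ}. We allow polylogarithmic depth, where \cite[Theorem 3.15]{RWZ} uses logarithmic depth. In the setting of Section \ref{sec:regression} we take $\cE=\cD=\mathrm{Id}$, $B=1$ and $\vartheta_j=Rj^{-r}$.

\begin{assumption}\label{as:one}
The set $K\subset\{x\in\ell^2:|x_j|\le\vartheta_j\ \forall j\}$ is compact and contains $\cE(\supp\gamma)$. On $\supp\gamma$ we have $G_0=\cD\circ g_0\circ\cE$, where $g_0/B\in\HH_t(K,\varrho)$ and $t>0$.
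\end{assumption}

\subsection{Statistical Theory}
The results of this subsection hold in both noise models.

\begin{proposition}\label{prop:oracle}
Let Assumption \ref{as:one} hold, and let $\bar s,\lambda,J$ be as in Theorem \ref{th:approx}. There are $C$ and $n_0$, independent of $\gamma$ and $g_0$, such that the following holds. If $n\ge n_0$ and
\[
0<s\le\bar s,\qquad J\le b\le\log n,\qquad 1/s\le h\le\log n,\qquad|\Lambda|\log^8n\le N\le n,
\]
then an ERM over $\pG_n(N)$ exists, and every such ERM satisfies
\[
\risk\le C\Big(e^{-2sh}+\gamma(\cE x\notin K^*)+\frac{N\log^{10}n}{n}\Big).
\]
\end{proposition}

For the cube we let $s$ approach $r-1/2$ as $n$ grows. This improves the factor $e^{-2sh}$, but it forces $b$ to grow and so increases $|\Lambda|$. The next lemma balances the two effects.

\begin{lemma}[Choice of Parameters]\label{lem:tuning}
Let $K=C_R^r$ and $A>R^2/\varrho^2$. There are $\lambda\in(0,1)$ and sequences $s=s_n\le r-1/2$, $b=b_n\to\infty$ and $h=h_n$ such that, for all large $n$, we have $s>0$, $b\le\log n$, $1/s\le h\le\log n$ and
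\[
e^{-2sh}\le\Phi_n(A),\qquad e^{(\sqrt h+\sqrt b)^2}\log^8n\le n\Phi_n(A),\qquad K^*=K.
\]
For a product design $\gamma$ with variance parameter $v$, the same holds for every $A>v/\varrho^2$, with $K^*=K$ replaced by $\gamma(K\setminus K^*)\le n^{-2}$.
\end{lemma}

\begin{theorem}[ERM over Sparse FrameNets]\label{th:erm}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{it:cube} In the setting of Section \ref{sec:regression}, let $r>1/2$, $t\ge r-1/2$, $A>R^2/\varrho^2$ and $N=\lceil n\Phi_n(A)\rceil$. For large $n$, every ERM over $\pG_n(N)$ satisfies
\[
\risk\lesssim\Phi_n(A)\log^{10}n,
\]
uniformly over $G_0\in\HH_t(C_R^r,\varrho)$ and all designs on $C_R^r$. For a fixed product design with variance parameter $v$, this holds for every $A>v/\varrho^2$.
\item\label{it:ell} Let Assumption \ref{as:one} hold with $K\subseteq E_R^r$ for some $r,R>0$, and put $\kappa=2\min\{r,t\}$. There is $C>0$ such that, for $N=\lceil n^{1/(\kappa+1)}e^{C\sqrt{\log n}}\rceil$ and large $n$, every ERM over $\pG_n(N)$ satisfies
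\[
\risk\lesssim n^{-\frac\kappa{\kappa+1}}e^{2C\sqrt{\log n}},
\]
uniformly in $\gamma$ and $g_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For \ref{it:cube}, take the parameters of Lemma \ref{lem:tuning} and $\bar s=r-1/2$. Since $t\ge s$, Lemma \ref{lem:count} gives $|\Lambda|L^8\le N$. Also $N=n^{p+o(1)}\le n$. Proposition \ref{prop:oracle} yields the claim.

For \ref{it:ell}, take $s=\bar s=\kappa/2$, $\lambda=1/2$, $b=\max\{J,(2R/\varrho)^{1/s}\}$ and $h=L/(\kappa+1)$. Then $K^*=K$ and $e^{-2sh}=n^{-\kappa/(\kappa+1)}$. Lemma \ref{lem:count} gives $|\Lambda|\le n^{1/(\kappa+1)}e^{2\sqrt{bL}+b}$. Proposition \ref{prop:oracle} yields the claim with $C=2\sqrt b+1$.
\end{proof}

If $A$ in part \ref{it:cube} decreases to its threshold sufficiently slowly with $n$, we obtain a single sequence of ERMs with the asymptotics of Theorem \ref{th:cube}.

\section{Applications}\label{sec:applications}
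Both applications follow from Theorem \ref{th:erm}\,\ref{it:ell}. The proofs are in Appendix \ref{app:four}.

\subsection{General Frames and Weights}
Let $(\psi_j)$ and $(\eta_k)$ be frames of $\X$ and $\Y$, with canonical duals $(\tilde\psi_j)$ and $(\tilde\eta_k)$. Let $(\theta_j)$ be positive and decreasing, with $\sum_j\theta_j^{1+\epsilon}<\infty$ for all $\epsilon>0$. As in \cite{RWZ}, take
\[
\cE x=(\langle x,\tilde\psi_j\rangle)_j,\qquad\cD y=\sum_ky_k\eta_k,\qquad\vartheta_j=R\theta_j^r.
\]
The hypotheses below are those of \cite[Assumption 2]{RWZ}, with $r>1$ relaxed to $r>1/2$.

\begin{theorem}\label{th:frames}
Let $r>1/2$, $t>0$ and $K=\{x\in\ell^2:|x_j|\le R\theta_j^r\ \forall j\}$. Let $G_0:\X\to\Y$ have a holomorphic extension to an open set $O\subset\X_\IC$ that contains $\{\sum_jx_j\psi_j:x\in K\}$, with
\[
\sup_{z\in O}\sum_k\theta_k^{-2t}|\langle G_0(z),\tilde\eta_k\rangle|^2<\infty.
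\]
For every $\tau>0$ there are $B$ and $N=N(n)$ such that, for large $n$ and every $\gamma$ with $\cE(\supp\gamma)\subseteq K$, every ERM over $\pG_n(N)$ satisfies
\[
\risk\lesssim n^{-\frac\kappa{\kappa+1}+\tau},\qquad\kappa=2\min\{r-\tfrac12,t\}.
\]
\end{theorem}

In \cite[Theorem 3.15]{RWZ}, this value of $\kappa$ is obtained for a Riesz basis, the uniform design and $r>1$.

\subsection{Darcy Flow}
Let $d\ge2$, and let $f\in C^\infty(\mathbb T^d)$ have mean zero. For $\mathfrak s>d/2$ and $a_{\min}>0$ put
\[
\mathcal A=\{a\in H^{\mathfrak s}(\mathbb T^d):a\ge a_{\min},\ \|a\|_{H^{\mathfrak s}}\le R\}.
\]
For $a\in\mathcal A$, let $G_0(a)\in\Y=L^2(\mathbb T^d)$ be the mean-zero solution $u$ of $-\nabla\cdot(a\nabla u)=f$.

\begin{theorem}\label{th:darcy}
Let $\tau>0$. There are FrameNet classes, with Fourier encoder and decoder, whose ERMs satisfy for large $n$
\[
\risk\lesssim
\begin{cases}
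n^{-\frac{\mathfrak s+1}{\mathfrak s+1+d}}e^{C\sqrt{\log n}}&\text{if }\mathfrak s>d+1,\\[2pt]
n^{-\frac{2\mathfrak s-d}{2\mathfrak s}+\tau}&\text{if }d/2<\mathfrak s\le d+1.
\end{cases}
\]
The bound holds in both noise models, uniformly over probability measures $\gamma$ on $\mathcal A$.
\end{theorem}

For $d=3$ and $\mathfrak s=6$ the exponent is $7/10$, compared with $5/11$ in \cite[Theorem 1.1]{RWZ}. The proof uses only holomorphy and elliptic regularity. We do not claim that the rate is optimal for this particular operator.

\section{Conclusions}
For holomorphic operators on a cube we have found the minimax exponent, the order of the subpolynomial correction, and the leading constant of that correction. For $t\ge r-1/2$, least squares over sparse FrameNets attains all three. The worst-case bound requires no knowledge of the design.

Several questions remain. We have not determined the size of the $o(1)$ term in Theorem \ref{th:cube}, or the second-order constant for ellipsoids. Our estimators are tuned to the parameters of the class. Finally, for sub-Gaussian noise and $t<r-1/2$ our optimal estimator is linear in the responses, and we do not know whether a FrameNet ERM can match it.

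\appendix

\section{Auxiliary Probabilistic Lemmas}
The first lemma is \cite[Theorem 2.5(i) and Corollary 2.7]{RWZ}, with the localized empirical entropy bounded by the uniform one.

\begin{lemma}[Oracle Inequality]\label{lem:rwz}
Let $\|\cdot\|_\infty$ be the supremum norm over $\supp\gamma$, and let $\|G_0\|_\infty<\infty$. Let $\pG$ be a $\|\cdot\|_\infty$-compact class of measurable maps with metric entropy $H(\delta)$ and $\sup_{G\in\pG}\|G-G_0\|_\infty\le F$. Let $\Psi(\delta)\ge\int_0^\delta\sqrt{H(u/2)}\,du$, with $\Psi(\delta)/\delta^2$ non-increasing. Then an ERM exists in both noise models. There is a universal $C$ such that, if $\sqrt n\delta^2\ge C\sigma\Psi(\delta)$ and $n\delta^2\ge CF^2H(\delta)$, every ERM satisfies
\[
\risk\le C\Big(\delta^2+\frac{\sigma^2+F^2}n\Big)+8\inf_{G\in\pG}\|G-G_0\|_{L^2(\gamma)}^2.
\]
\end{lemma}

We need two cases, with $V\ge1$ and with $\sigma,F$ fixed.
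\begin{enumerate}[label=(\alph*)]
\item If $H\le V$, we can take $\Psi(\delta)=\delta\sqrt V$ and $\delta^2\simeq V/n$.
\item If $H(\delta)\le V(1+\log_+\delta^{-1})$, Jensen's inequality allows $\Psi(\delta)=\delta\sqrt{V(3+\log_+\delta^{-1})}$. We can then take $\delta^2\simeq V\log(n)/n$.
\end{enumerate}

The next lemma is the argument of \cite{FW}, applied to vector-valued responses.

\begin{lemma}[Forster--Warmuth Estimator]\label{lem:fw}
Assume sub-Gaussian noise and $\|G_0\|\le1$ on $K$. Let $V$ be a finite-dimensional space of bounded measurable real functions on $K$. There is an estimator, depending only on $V$ and the data, such that for every $\gamma$ on $K$
\[
\risk\le\inf_{G\in V\otimes\Y}\|G-G_0\|_{L^2(\gamma)}^2+\frac{4(1+4\sigma^2)\dim V}{n+1}.
\]
\end{lemma}

\begin{proof}
For $x\in K$, let $\Pi$ be the orthogonal projection of $\R^{n+1}$ onto
\[
\{(\phi(X_1),\dots,\phi(X_n),\phi(x)):\phi\in V\},
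\]
and define $\hat G_n(x)=(1-\Pi_{n+1,n+1})\sum_{i\le n}\Pi_{n+1,i}Y_i$.

Draw an independent pair $(X_{n+1},Y_{n+1})$ and take $x=X_{n+1}$. Put $\pi_i=\Pi_{ii}\in[0,1]$ and $Z_i=Y_i-\sum_l\Pi_{il}Y_l$. The estimator built from all pairs except the $i$-th predicts $(1-\pi_i)((1-\pi_i)Y_i-Z_i)$ at $X_i$. The difference between $Y_i$ and this prediction is
\[
\pi_i(2-\pi_i)Y_i+(1-\pi_i)Z_i.
\]
By convexity its squared norm is at most $4\pi_i\|Y_i\|^2+\|Z_i\|^2$. Exchangeability gives
\[
\risk+\sigma^2\E\|\eps_1\|^2=\E\|Y_{n+1}-\hat G_n(X_{n+1})\|^2
\le\frac1{n+1}\E\sum_{i=1}^{n+1}\big(4\pi_i\|Y_i\|^2+\|Z_i\|^2\big).
\]
For $G\in V\otimes\Y$ we have $\sum_i\|Z_i\|^2\le\sum_i\|Y_i-G(X_i)\|^2$. Each term of the last sum has expectation $\|G-G_0\|_{L^2(\gamma)}^2+\sigma^2\E\|\eps_1\|^2$. The $\pi_i$ depend only on the design, and their sum is at most $\dim V$. Finally $\E\|\eps_1\|^2\le4$, so $\E[\|Y_i\|^2\mid X_1,\dots,X_{n+1}]\le1+4\sigma^2$. Inserting these bounds proves the lemma.
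\end{proof}

\begin{lemma}[Fano Bound]\label{lem:fano}
Let $\mu^2=\sigma^2/(32n)$, and let $\phi_1,\dots,\phi_N$, $N\ge24$, be orthonormal in $L^2(\gamma;\Y)$. Suppose that $G_\omega=\mu\sum_l\omega_l\phi_l$ belongs to $\HH_t(K,\varrho)$ for at least half of all $\omega\in\{\pm1\}^N$. Then $\M_n(K,\gamma)\ge\mu^2N/8$ under white noise. If all $\phi_l$ take values in $\R e_1$, the same holds in the sub-Gaussian model.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. A maximal $N/4$-separated set of admissible sign vectors therefore has at least $e^{N/8}/2$ elements. The corresponding maps have pairwise squared $L^2(\gamma)$-distances at least $\mu^2N$.

The law of the data under $G_\omega$ has Kullback--Leibler divergence $n\mu^2N/(2\sigma^2)=N/64$ from the law under the zero map. By Fano's inequality, every test between the selected maps has average error probability at least
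\[
1-\frac{N/64+\log2}{N/8-\log2}\ge\frac12.
\]
If the selected map nearest to $\hat G_n$ is not the true one, the squared error of $\hat G_n$ is at least $\mu^2N/4$. This proves the first claim. For the second, use the admissible noise $Ze_1$ with $Z$ standard normal. It gives the same divergence.
\end{proof}

A crude form of the Kahane--Salem--Zygmund estimate will suffice. What matters is that it allows coefficients as large as $\sqrt{m!}$.

\begin{lemma}[Random Polynomials]\label{lem:ksz}
Let $m,J_1\in\N$ satisfy $J_1\ge64m\log(6J_1)$. Let $\cI$ be a family of $m$-element subsets of $\{1,\dots,J_1\}$, and let $a_I\in\R$ with $a_I^2\le m!$. For at least half of all $\omega\in\{\pm1\}^{\cI}$, the polynomial
\[
P_\omega(z)=\sum_{I\in\cI}\omega_Ia_I\prod_{j\in I}z_j
\]
satisfies $|P_\omega|\le J_1$ on the closed Euclidean unit ball of $\IC^{J_1}$.
\end{lemma}

\begin{proof}
The multinomial theorem gives $\sum_Ia_I^2\prod_{j\in I}|z_j|^2\le\|z\|^{2m}$. Choose the signs independently and uniformly. Hoeffding's inequality for the real and imaginary parts shows that
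\[
\mathbb P(|P_\omega(z)|\ge J_1/2)\le4e^{-J_1^2/16}\qquad\text{for }\|z\|\le1.
\]
By Cauchy--Schwarz, $|P_\omega(z)|\le J_1^{m/2}\|z\|^m\le(2J_1)^m$ for $\|z\|\le2$. Cauchy's estimate then shows that $P_\omega$ is $(2J_1)^m$-Lipschitz on the unit ball. This ball has a $(2J_1)^{-m}$-net with at most $(6J_1)^{2mJ_1}$ points. The probability that $|P_\omega|\ge J_1/2$ somewhere on the net is thus at most $4e^{-J_1^2/32}\le1/2$. On the complementary event, $|P_\omega|\le J_1/2+1\le J_1$ on the ball.
\end{proof}

\section{Proofs of Section \ref{sec:regression}}\label{app:two}
\subsection{A General Lower Bound}
\begin{proposition}\label{prop:lower}
Let $\gamma$ be a probability measure on a compact set $K\subset\ell^2$, with independent centered coordinates of variances $v_j$. Let $\varrho'>\varrho$, and let $m$ and $J_0<J_1$ be positive integers with
\begin{equation}\label{eq:side}
\sup_{x\in K}\|(x_j)_{j>J_0}\|\le\varrho'-\varrho,\qquad J_1\ge64m\log(6J_1).
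\end{equation}
Let $\cI$ be a family of at least $24$ subsets of $\{J_0+1,\dots,J_1\}$, each with $m$ elements, such that
\begin{equation}\label{eq:admissible}
\frac{\sigma^2}{32n}J_1^2(\varrho')^{2m}\le m!\prod_{j\in I}v_j\qquad\text{for all }I\in\cI.
\end{equation}
Then $\M_n(K,\gamma)\ge\sigma^2|\cI|/(256n)$, for all $t\ge0$ and in both noise models.
\end{proposition}

\begin{proof}
The maps $\phi_I(x)=e_1\prod_{j\in I}(x_j/\sqrt{v_j})$ are orthonormal in $L^2(\gamma;\Y)$. With $\mu$ as in Lemma \ref{lem:fano}, put $a_I=\mu J_1(\varrho')^m\prod_{j\in I}v_j^{-1/2}$. Then $a_I^2\le m!$ by \eqref{eq:admissible}, and
\[
G_\omega(z)=\mu\sum_{I\in\cI}\omega_I\phi_I(z)=J_1^{-1}P_\omega(z'/\varrho')\,e_1.
\]
Here $z'$ is obtained from $z$ by setting the coordinates outside $\{J_0+1,\dots,J_1\}$ to zero. For $z\in O_\varrho(K)$, \eqref{eq:side} gives $\|z'\|\le\varrho'$. Since $\|e_1\|_t=1$, Lemma \ref{lem:ksz} shows that at least half of the $G_\omega$ belong to $\HH_t(K,\varrho)$. Now apply Lemma \ref{lem:fano}.
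\end{proof}

By compactness of $K$, the first condition in \eqref{eq:side} holds for all large $J_0$.

\subsection{Proof of Theorem \ref{th:cube}}
Let $A_0=R^2/\varrho^2$ for the first assertion and $A_0=v/\varrho^2$ for the second. By the comment after \eqref{eq:Phi}, two bounds suffice. The risk must be $O(\Phi_n(A)L^{10})$ for every $A>A_0$, and at least $\Phi_n(A)\exp(-o(L^{1/(2-p)}))$ for every $A\in(0,A_0)$.

\paragraph*{Upper bound.}
For white noise this is Theorem \ref{th:erm}\,\ref{it:cube}. For sub-Gaussian noise, take the parameters of Lemma \ref{lem:tuning} and let
\begin{equation}\label{eq:V}
V=\operatorname{span}\{\mathbf 1_{K^*}(x)\chi_c(x)(x-c)^\nu:c\in\cC,\ \nu\in\Gamma\}.
\end{equation}
With $G^*$ from Theorem \ref{th:approx}, we have $\mathbf 1_{K^*}G^*\in V\otimes\Y$. Lemmas \ref{lem:fw} and \ref{lem:count} give
\begin{equation}\label{eq:sg}
\risk\lesssim e^{-2sh}+\gamma(K\setminus K^*)+n^{-1}e^{(\sqrt h+\sqrt b)^2}.
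\end{equation}
By Lemma \ref{lem:tuning}, the right-hand side is $O(\Phi_n(A))$.

\paragraph*{Lower bound.}
It is enough to treat product designs, because independent signs give $v=R^2$. Fix $0<A<v/\varrho^2$, and write $A=v'/(\varrho')^2$ with $v'<v$ and $\varrho'>\varrho$. Set
\[
u=(pA^pL)^{\frac1{2-p}},\quad m=\lceil u\rceil,\quad J_0=m^2,\quad J_1=\lceil e^{\sqrt L}\rceil,\quad
W=\Big(\frac{32\,n\,m!\,A^m}{\sigma^2J_1^2}\Big)^p.
\]
Since $\frac12<\frac1{2-p}<1$, we have $\log J_1=o(m)$ and $m\log m=o(L)$. Stirling's formula gives
\begin{equation}\label{eq:W}
\log W=pL+pm(\log m-1+\log A)+o(m).
\end{equation}
Let $\cI$ consist of all $m$-element sets $I\subset\{J_0+1,\dots,J_1\}$ with $\prod_{j\in I}j\le W$. For large $n$, \eqref{eq:side} holds and $v_j\ge v'j^{-2r}$ for all $j>J_0$. By the definition of $W$, \eqref{eq:admissible} then holds as well. It remains to count the sets in $\cI$.

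Put $U=\sqrt L/2$ and $\Theta=\log W-1-2m\log m=(1+o(1))pL$. Let
\[
\Omega=\Big\{z\in[0,U]^m:\Theta-1\le\sum_iz_i\le\Theta\Big\}.
\]
The image of Lebesgue measure on $[0,\infty)^m$ under $z\mapsto\sum_iz_i$ has density $\theta^{m-1}/(m-1)!$. If one specified coordinate must exceed $U$, the density is $(\theta-U)_+^{m-1}/(m-1)!$. A union bound gives
\[
\vol(\Omega)\ge\frac{(\Theta-1)^{m-1}}{(m-1)!}\Big(1-me^{-(m-1)U/\Theta}\Big)\ge\frac{(\Theta-1)^{m-1}}{2(m-1)!}
\]
for large $n$, because $(m-1)U/\Theta$ grows like a positive power of $L$.

Let $\Omega'$ be the image of $\Omega$ under $y_i=m^2e^{z_i}$. The Jacobian of this map is $\prod_iy_i$, which lies in $[W/e^2,W/e]$. Hence there are at least $\vol(\Omega')\ge We^{-2}\vol(\Omega)$ integer vectors $k=(\lfloor y_i\rfloor)_i$ with $y\in\Omega'$. They form a set that is invariant under permutations, so at least a fraction $1/m!$ of them are non-decreasing.

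For a non-decreasing $k$, put $I=\{k_1+1,\dots,k_m+m\}$. This set determines $k$. Its $m$ elements are distinct, exceed $m^2$, and are at most $m^2e^U+m\le J_1$ for large $n$. Since $k_i\ge m^2$,
\[
\prod_{i=1}^m(k_i+i)\le\Big(1+\frac1m\Big)^m\prod_{i=1}^mk_i\le W.
\]
So $I\in\cI$, and therefore
\[
|\cI|\ge\frac{W(\Theta-1)^{m-1}}{2e^2\,m!\,(m-1)!}.
\]
By Stirling's formula and \eqref{eq:W},
\begin{align*}
\log|\cI|&\ge\log W+m\big(\log(pL)-2\log m+2\big)+o(m)\\
&=pL+m\big(\log(pA^pL)-(2-p)\log m+2-p\big)+o(m)\\
&=pL+(2-p)u+o(u).
\end{align*}
Proposition \ref{prop:lower} now gives $\M_n(C_R^r,\gamma)\ge\Phi_n(A)e^{-o(u)}$.\qed

\subsection{Proof of Theorem \ref{th:ellipsoid}}
\paragraph*{Upper bound.}
For white noise, use Theorem \ref{th:erm}\,\ref{it:ell}. For sub-Gaussian noise, use the space \eqref{eq:V} with $s=\bar s=r$, $\lambda=1/2$, $b=\max\{J,(2R/\varrho)^{1/r}\}$ and $h=L/(2r+1)$. Then $K^*=K$, and \eqref{eq:sg} gives the claim.

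\paragraph*{Lower bound.}
For $m\in\N$, consider the blocks $Q_k=\{2^k+1,\dots,2^{k+1}\}$ with $m\le k<2m$. Let $\gamma$ have independent symmetric coordinates $\pm\sqrt{v_j}$, where
\[
v_j=R^2m^{-1}2^{-k}2^{-2r(k+1)}\quad\text{for }j\in Q_k,
\]
and $v_j=0$ outside these blocks. Then $\gamma$ is supported in $E_R^r$. Let $\cI$ consist of the sets that contain one element from each block. We have
\[
|\cI|=N_m:=2^{m(3m-1)/2},\qquad
m!\prod_{j\in I}v_j\ge\Big(\frac{R^2}{4^re}\Big)^mN_m^{-(2r+1)},
\]
where we used $m!\ge(m/e)^m$. Take $J_0=2^m$, $J_1=4^m$ and $\varrho'=2\varrho$. For a suitable constant $C_1\ge1$, condition \eqref{eq:admissible} follows from $C_1^mN_m^{2r+1}\le n$.

Choose the largest $m$ with this property. Then $m\to\infty$ and $m=O(\sqrt L)$, and \eqref{eq:side} holds for large $n$. Since $N_{m+1}=2^{3m+1}N_m$, maximality gives $N_m\ge n^{1/(2r+1)}e^{-O(\sqrt L)}$. Proposition \ref{prop:lower} and $\M_n(E_R^r)\ge\M_n(E_R^r,\gamma)$ finish the proof.\qed

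\subsection{Proof of Theorem \ref{th:rough}}
\paragraph*{Lower bound.}
Apply Lemma \ref{lem:fano} to the constant maps $\phi_k=e_k$, $k\le N=\lfloor\mu^{-2/(2t+1)}\rfloor$. All $G_\omega$ are admissible, because $\|G_\omega\|_t^2\le\mu^2N^{2t+1}\le1$. Hence $\M_n(K,\gamma)\gtrsim n^{-2t/(2t+1)}$.

\paragraph*{Upper bound.}
We convert approximation bounds into entropy bounds in the classical way \cite{Lor}. Fix $s=\bar s>t$ such that $K$ is bounded in $\|\cdot\|_s$. Take $\lambda=1/2$, and fix $b\ge J$ so large that $K^*=K$. Let $V_l$ be the space of maps \eqref{eq:Gstar} with $T=2^l$, equipped with the supremum norm on $K$. These spaces are nested, and $\dim V_l\lesssim2^{l/t}$ by Lemma \ref{lem:count}.

Let $M\in\N$. By Theorem \ref{th:approx} and telescoping, each $G_0\in\HH_t(K,\varrho)$ is within $2^{-M}$ of a sum $\sum_{l=1}^MF_l$ with $F_l\in V_l$ and $\|F_l\|_\infty\le3\cdot2^{-l}$. The ball of this radius in $V_l$ contains a $2^{l-2M}$-net with at most $(1+6\cdot4^{M-l})^{\dim V_l}$ points. Let $\pG$ consist of all sums with one term from each net. Its elements are bounded by $3$, and every $G_0$ is within $3\cdot2^{-M}$ of one of them. Moreover,
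\[
\log|\pG|\lesssim\sum_{l=1}^M2^{l/t}(1+M-l)\lesssim2^{M/t}.
\]
By case (a) of Lemma \ref{lem:rwz}, an ERM over $\pG$ has risk $O(2^{M/t}/n+4^{-M})$, uniformly in $\gamma$. Choose $2^M\simeq n^{t/(2t+1)}$.\qed

\section{Proofs of Section \ref{sec:framenet}}\label{app:three}
\subsection{Proof of Lemma \ref{lem:damped}}
Only finitely many $\nu$ satisfy $w^\nu<T$, and $(f_{k,\nu})_k\in\ell^2_\IC$ for each of them. So $P_Tf$ is continuous. By truncating $x$, we may assume that it has finite support.

For $u\in\R$ put $z(u)=(w_j^{1+\ii u}x_j)_j$, so that $\|z(u)\|<\varrho$. Write $q_{k,\nu}=k^tw^\nu/T$. The Taylor series of a holomorphic function on a finite-dimensional ball converges absolutely in that ball. Therefore
\[
F_k(u):=(k^t/T)^{1+\ii u}f_k(z(u))=\sum_\nu q_{k,\nu}^{1+\ii u}f_{k,\nu}x^\nu,
\]
and the series converges absolutely and uniformly in $u$. Also
\[
\sum_k|F_k(u)|^2=T^{-2}\|f(z(u))\|_t^2\le T^{-2}.
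\]
The Cauchy distribution has characteristic function $e^{-|\xi|}$. Hence, for $q>0$,
\[
\int_\R q^{1+\ii u}\frac{du}{\pi(1+u^2)}=qe^{-|\log q|}=\min\{1,q^2\}.
\]
Termwise integration yields
\[
\int_\R F_k(u)\frac{du}{\pi(1+u^2)}=\sum_\nu\min\{1,q_{k,\nu}^2\}f_{k,\nu}x^\nu=f_k(x)-(P_Tf)_k(x).
\]
Apply Jensen's inequality to the squared modulus and sum over $k$.\qed

\subsection{Proof of Lemma \ref{lem:count}}
Let $\xi>0$ and $q=(1+\xi)/s$. Comparison with an integral gives $\sum_{j\ge1}(1+j/b)^{-\alpha}\le b/(\alpha-1)$ for $\alpha>1$. Hence
\[
\log\sum_{\nu\in\F}(w^\nu)^{-q}=\sum_{l\ge1}\frac1l\sum_{j\ge1}(1+j/b)^{-l(1+\xi)}
\le\frac b\xi+\sum_{l\ge2}\frac b{l(l-1)}=\frac b\xi+b.
\]
It follows that
\[
|\Gamma|\le\sum_{\nu\in\Gamma}(T/w^\nu)^q\le\exp\big((1+\xi)h+b/\xi+b\big).
\]
For $t>0$ and $\nu\in\Gamma$, at most $(T/w^\nu)^{1/t}$ indices $k$ satisfy $(k,\nu)\in\Lambda$. So the same bound holds for $|\Lambda|$ whenever $q\ge1/t$. The choice $\xi=\sqrt{b/h}$ proves the first two claims, and $\xi=s/t-1$ proves the third.\qed

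\subsection{Proof of Theorem \ref{th:approx}}
Choose $u_0\ge1$ with $(1+1/u_0)^{\bar s}\le\lambda^{-1/2}$, and put $C_0=(1+u_0)^{\bar s}$. Then
\begin{equation}\label{eq:w}
w_j\le C_0\quad(j\le u_0b),\qquad w_j\le\lambda^{-1/2}(j/b)^s\quad(j>u_0b).
\end{equation}
Choose $\epsilon\in(0,\varrho/4)$ with $2\epsilon C_0+\lambda^{1/2}\varrho<\varrho-2\epsilon$. By compactness there is $J\ge2$ such that $\|(x_j)_{j>J}\|\le\epsilon$ on $K$. Set $\delta_0=\epsilon/\sqrt J$. Let $\cC$ be the finite set of $c\in\delta_0\mathbb Z^J$ for which $\chi_c$ does not vanish identically on $K$. These functions form a nonnegative partition of unity on $K$.

If $x\in K$ and $\chi_c(x)>0$, then $\|x-c\|\le2\epsilon$. In particular, the open ball of radius $\varrho-2\epsilon$ around each $c\in\cC$ lies in $O_\varrho(K)$. Suppose in addition that $x\in K^*$. Since $c_j=0$ for $j>u_0b\ge J$, \eqref{eq:w} gives
\[
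\Big(\sum_jw_j^2|x_j-c_j|^2\Big)^{1/2}\le2\epsilon C_0+\lambda^{-1/2}b^{-s}\|x\|_s<\varrho-2\epsilon.
\]
Lemma \ref{lem:damped}, applied to $f_c=G_0(c+\cdot)$ with radius $\varrho-2\epsilon$, shows that $\|G_0(x)-P_Tf_c(x-c)\|\le1/T$. Since $G_0(x)$ and $x-c$ are real, the error does not increase when the coefficients of $P_Tf_c$ are replaced by their real parts. Averaging with the weights $\chi_c(x)$ gives \eqref{eq:Gstar} and the error bound.

For $\nu\in\Gamma$ we have $e^h>(1+1/b)^{|\nu|}\ge2^{|\nu|/b}$, so $|\nu|\le2bh$. Consider the closed polydisc of radius $\varrho/(2\sqrt{2bh})$ in the variables that occur in $\nu$. It lies in the closed ball of radius $\varrho/2<\varrho-2\epsilon$. Each component of $f_c$ is bounded by $1$ there, and Cauchy's estimate gives the bound on $a_{c,k,\nu}$.\qed

\subsection{Proof of Proposition \ref{prop:oracle}}
The size of a network is its number of nonzero parameters. We use three facts about ReLU networks.
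\begin{enumerate}[label=(N\arabic*)]
\item\label{n1} Sizes add when networks of equal depth run in parallel. A scalar can be carried through $D$ layers with $O(D)$ parameters of modulus $1$. Two networks can be composed with one additional layer, at most twice the sum of their sizes, and no increase in the largest parameter \cite[Appendix C.1]{RWZ}.
\item\label{n2} Let $m\ge2$, $D_0\ge1$ and $\epsilon\in(0,1/2)$, and put $Z=\log m+m\log D_0+\log\epsilon^{-1}$. The product of $m$ numbers in $[-D_0,D_0]$ can be approximated uniformly to accuracy $\epsilon$ with depth $O(Z\log m)$, size $O(Zm)$ and parameters bounded by $1$ \cite[Proposition C.11]{RWZ}.
\item\label{n3} With $D=\lceil\log^8n\rceil$, the set $\pg_n(N)$ is compact in the supremum norm over $[-1,1]^\N$. Its entropy at scale $\delta$ is at most $(N+1)\log(2^{2D+7}D^2N^{D+4}\max\{1,\delta^{-1}\})$ \cite[Lemma 3.12]{RWZ}.
\end{enumerate}
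Let $G^*$ be the approximation of $g_0/B$ given by Theorem \ref{th:approx}.

\paragraph*{Step 1: Emulation.}
Each function $\chi_c(x)(x-c)^\nu$ in \eqref{eq:Gstar} is a product of at most $J+2L^2$ factors. Each factor is $O(1)$ on $K$, and is computed exactly from $Sx$ by a network whose depth, size and parameters are $O(1)$. Apply \ref{n2} with $\epsilon=e^{-L^3}$. Each product then needs depth $O(L^4)$ and size $O(L^5)$.

There are $|\cC||\Lambda|=O(n)$ terms, and their coefficients are at most $\exp(O(L^2\log L))$ in modulus. For large $n$, the total emulation error on $K$ is therefore at most $n^{-\bar s}\le e^{-sh}$. By \ref{n1} we obtain a network $g_1$ of depth $O(L^4)$ and size $O(|\Lambda|L^5)$ such that
\[
\|g_1(Sx)-g_0(x)/B\|\le2e^{-sh}\le1\qquad\text{for }x\in K^*.
\]
In particular $\|g_1(Sx)\|\le2$ on $K^*$.

If the output index $k$ occurs in $\Lambda$, then $(k',0)\in\Lambda$ for all $k'\le k$. If the input index $j$ occurs in $\Lambda$, then $(1,e_{j'})\in\Lambda$ for all $j'\le j$. So $g_1$ has $q\le|\Lambda|$ outputs and at most $\max\{J,|\Lambda|\}$ inputs.

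\paragraph*{Step 2: Bounding the output.}
Clip each output of $g_1$ to $[-2,2]$, and call the resulting vector $z$. By \ref{n2}, a network of depth $O(L)$ and size $O(qL)$ computes a number $Q$ with $|Q-\|z\|^2|\le1$. Put $\theta=(Q-5)_+$ and return
\[
(z_k-\theta)_+-(-z_k-\theta)_+,\qquad k=1,\dots,q.
\]
If the output of $g_1$ has norm at most $2$, it is unchanged. If $\|z\|^2\ge8$, then $\theta\ge2$ and the result is zero. In all other cases the result has norm at most $\sqrt8<3$. After multiplication by $B$, we have a network $g$ whose output is always bounded by $3B$, and
\begin{equation}\label{eq:neterr}
\|g(Sx)-g_0(x)\|\le2Be^{-sh}+4B\,\mathbf 1_{x\notin K^*}\qquad\text{for }x\in K.
\end{equation}

\paragraph*{Step 3: Bounding the parameters.}
The network $g$ has depth $D_1=O(L^4)$ and size $O(|\Lambda|L^5)$. For large $n$ its parameters are bounded by $2^M$, where $M=\lceil L^3\rceil$. Divide all weights by $2^M$, and divide the biases of the $l$-th affine map by $2^{lM}$. By positive homogeneity, this divides the output by $2^{(D_1+1)M}$. Restore the output with $(D_1+1)M=O(L^7)$ further layers, each of which doubles the positive and negative parts of the $q$ outputs.

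The new network has parameters bounded by $2$, depth $O(L^7)$ and size $O(|\Lambda|L^7)$. After unused hidden neurons are deleted, its width is also $O(|\Lambda|L^7)$. Hence $g\in\pg_n(N)$ for $n\ge n_0$.

\paragraph*{Step 4: Risk bound.}
By \ref{n3} and $N\le n$, the class $\pG_n(N)$ is compact and has entropy $O(NL^9(1+\log_+\delta^{-1}))$. Its elements differ from $G_0$ by at most $4B\|\cD\|$ on $\supp\gamma$. The claim follows from case (b) of Lemma \ref{lem:rwz} and \eqref{eq:neterr}.\qed

\subsection{Proof of Lemma \ref{lem:tuning}}
For the first assertion, put $v=R^2$. In both cases choose $v'>v$ and $\lambda\in(0,1)$ such that $A':=v'/(\lambda\varrho)^2<A$. Define
\begin{gather*}
u=\big(p(A')^pL\big)^{\frac1{2-p}},\qquad\eta=\frac u{pL},\qquad 2s=2r-1-\eta,\\
b=\Big(\frac{A'}\eta\Big)^{\frac1{2s}},\qquad h=\frac{(1-p)L-(2-p)u}{2s}.
\end{gather*}
Then $e^{-2sh}=\Phi_n(A')\le\Phi_n(A)$, and $\eta$ decays like a negative power of $L$.

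\paragraph*{The number of terms.}
Recall that $2r-1=(1-p)/p$. The definition of $u$ gives $A'/\eta=(u^2/(pL))^{2r-1}$. Since $\eta\log L\to0$,
\[
b=(1+o(1))\frac{u^2}{pL}.
\]
Thus $b\to\infty$ and $b=o(u)$. From $2spL=(1-p)L-u$ we obtain
\[
h=pL-\frac{(1-p)u}{2s}=pL-(p+o(1))u.
\]
In particular $b\le L$ and $1/s\le h\le L$ for large $n$. Moreover $\sqrt{bh}=(1+o(1))u$, and so
\[
(\sqrt h+\sqrt b)^2=pL+(2-p)u+o(u)=\log\big(n\Phi_n(A')\big)+o(u).
\]
Since $A'<A$, this proves $e^{(\sqrt h+\sqrt b)^2}L^8\le n\Phi_n(A)$ for large $n$.

\paragraph*{The set $K^*$.}
Put $Z_j=j^{2r}x_j^2\in[0,R^2]$. A point $x\in K$ belongs to $K^*$ exactly when
\begin{equation}\label{eq:good}
\sum_{j\ge1}j^{-1-\eta}Z_j\le v'/\eta.
\end{equation}
The left-hand side is at most $R^2(1+1/\eta)$. If $v'>R^2$, it follows that $K^*=K$ for large $n$.

For a product design, split the sum at $j_0=\lceil L\rceil$. The terms with $j\le j_0$ contribute at most $R^2(1+\log j_0)=o(1/\eta)$. The remaining sum has mean at most $(v+o(1))/\eta$. By Hoeffding's inequality, it exceeds its mean by more than $R^2$ with probability at most
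\[
\exp\Big(-2\Big/\sum_{j>j_0}j^{-2}\Big)\le e^{-2j_0}\le n^{-2}.
\]
Since $v'>v$, \eqref{eq:good} holds outside this event for large $n$.\qed

\section{Proofs of Section \ref{sec:applications}}\label{app:four}
\subsection{Proof of Theorem \ref{th:frames}}
Monotonicity and summability give $\theta_j\lesssim j^{-1+\epsilon}$ for every $\epsilon>0$. Fix $0<s<\min\{r-1/2,t\}$. Then $K$ is compact and contained in $E_{R'}^s$ for some $R'$.

The synthesis map $z\mapsto\sum_jz_j\psi_j$ is continuous. The preimage of $O$ under it is an open set containing $K$, and hence contains some $O_\varrho(K)$. On $O_\varrho(K)$ define
\[
g_0(z)=\Big(\Big\langle G_0\Big(\sum_jz_j\psi_j\Big),\tilde\eta_k\Big\rangle\Big)_{k\in\N}.
\]
This map is holomorphic, and it is real on $K$. Since $k^s\lesssim\theta_k^{-t}$, we have $g_0/B\in\HH_s(K,\varrho)$ for some $B\ge1$. The frame reconstruction formulas give $G_0=\cD\circ g_0\circ\cE$ on $\supp\gamma$. Theorem \ref{th:erm}\,\ref{it:ell} yields the rate $n^{-2s/(2s+1)+o(1)}$. It remains to choose $s$ close enough to $\min\{r-1/2,t\}$.\qed

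\subsection{Proof of Theorem \ref{th:darcy}}
Fix $r_0\in(d/2,\mathfrak s)$ and take $\X=H^{r_0}(\mathbb T^d)$. Order the real Fourier basis by increasing frequency, and normalize it in $\X$ and in $\Y$. In these coordinates, the norm $\|\cdot\|_r$ on $\X$ is equivalent to that of $H^{r_0+rd}$. The norm $\|\cdot\|_t$ on $\Y$ is equivalent to that of $H^{td}$. Thus $K=\cE(\mathcal A)$ is a compact subset of some $E_{R'}^r$ with $r=(\mathfrak s-r_0)/d$. We take $\vartheta_j=R'j^{-r}$.

We use two standard facts for $q>d/2$. Multiplication is bounded from $H^q\times H^{q'}$ to $H^{q'}$ for $0\le q'\le q$. Also, $1/a\in H^q$ for every strictly positive $a\in H^q$. By the first fact,
\[
\mathcal L_au=-\nabla\cdot(a\nabla u)=-a\Delta u-\nabla a\cdot\nabla u
\]
defines a bounded operator from $H^{r_0+1}$ to $H^{r_0-1}$, which depends linearly and continuously on $a\in H^{r_0}_\IC$.

Let $a\in\mathcal A$. Multiplication by $a$ is an isomorphism of $H^{r_0-1}$, so $-a\Delta$ is Fredholm of index zero. The term $\nabla a\cdot\nabla$ is bounded from $H^{q+1}$ to $H^{r_0-1}$ for $\max\{d/2,r_0-1\}<q<r_0$. It is therefore compact on $H^{r_0+1}$, and $\mathcal L_a$ has index zero. Testing with $\bar u$ shows that the kernel of $\mathcal L_a$ consists of the constants. Its range is contained in the mean-zero functions and has codimension one. Hence $\mathcal L_a$ is an isomorphism between the mean-zero subspaces.

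By compactness, the inverses $\mathcal L_a^{-1}$ are uniformly bounded for $a\in\mathcal A$. A Neumann series now shows that $a\mapsto\mathcal L_a^{-1}f$ is holomorphic and bounded in $H^{r_0+1}$ on a complex $\varrho$-neighbourhood of $\mathcal A$ in $H^{r_0}$. So Assumption \ref{as:one} holds with $t=(r_0+1)/d$, and Theorem \ref{th:erm}\,\ref{it:ell} applies with
\[
\kappa=\frac2d\min\{\mathfrak s-r_0,\ r_0+1\}.
\]
If $\mathfrak s>d+1$, take $r_0=(\mathfrak s-1)/2$, which gives $\kappa=(\mathfrak s+1)/d$. Otherwise take $r_0$ close to $d/2$, so that $\kappa$ is arbitrarily close to $(2\mathfrak s-d)/d$.\qed

\end{document}
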